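# CLEAR Revisited: Finite-Time Convergence with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

CLEAR is a penalty algorithm for constrained multi-objective unlearning in large language models (LLMs). Its main guarantee is that the average Karush–Kuhn–Tucker (KKT) error over $T$ iterations is $\mathcal O(T^{-1/2})$. The original proof treats the four KKT conditions separately and repeatedly distinguishes whether a projection is active. We replace that analysis by one identity, which compares the slack residual with the classical penalty multiplier. The resulting proof is elementary, keeps the original algorithm, metric and parameters, and allows any initialization. It also avoids an exponent error in the original argument, whose multipliers in general cannot attain the claimed rate. With other parameters, the same bound gives $\mathcal O(T^{-2/3})$.

## 1 Introduction

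LLM unlearning must remove targeted knowledge without damaging the rest of a model's behavior. The CLEAR paper (Anonymous, n.d.) models this as a constrained multi-objective problem, applies Weighted-Chebyshev (WC) scalarization, and runs projected gradient descent on a quadratic penalty with slack variables. Its Theorem 2 asserts an average KKT error of $\mathcal O(T^{-1/2})$ for penalty coefficient $\rho=\Theta(T^{1/4})$ and step size $\eta=\Theta(T^{-1/2})$.

Much of that proof is spent on the slack variables, although the KKT conditions do not involve them. This suggests a question:

> **Q:** *Can the slack variables be removed from the analysis in one step, without weakening the guarantee?*

There are two obstacles.

(1) **Which multipliers should certify an iterate?** CLEAR maintains no dual variables, so the proof must supply them. The original choice can be negative, and can be nonzero on inactive constraints. Both effects then need their own estimates.

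(2) **How should an arbitrary start be handled?** The initial penalty can be of order $\rho$, so direct telescoping gives only $\rho/(\eta T)=\Theta(T^{-1/4})$. The original proof misses this through a sign error. For $\rho=T^{\xi}$ and $\eta=T^{-\zeta}$, its last display has $T^{\xi-\zeta-1}$ in place of $T^{\xi+\zeta-1}$.

Our contributions are as follows:

- **One identity in place of four estimates.** The original multiplier differs from the positive-part penalty multiplier by at most the norm of the update direction. For the latter multiplier, dual feasibility is automatic and complementary slackness reduces to primal feasibility.
- **The claimed rate from every start.** The iterates travel only a bounded distance before the penalty drops to order one. This removes the extra factor $\rho$.
- **An account of the original multipliers.** They attain the claimed rate after a short initial phase, but in general not over the whole run.

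| Analysis | Cases on the projection | Globally smooth penalty | Order of the bound |
|---|---|---|---|
| Anonymous (n.d.) | Yes | Assumed | $\rho/(\eta T)+\rho^{-2}$ |
| This work | No | Not needed | $1/(\eta T)+\rho^{-2}$ |

Table 1: The two analyses of CLEAR. We know of no other proof of its convergence theorem.

## 2 Related Work

**1) WC Penalty Methods.** The closest work is the CLEAR paper, from which we take the problem, the algorithm, the metric and the plan of bounding the KKT error by the update direction. Zhang et al. (2026) study the analogous method for equality constraints. They state an $\mathcal O(T^{-1/2})$ rate for a different KKT residual, with the larger step size $\eta=\Theta(T^{-1/4})$.

**2) Quadratic Penalty Methods.** Positive-part multipliers, and their origin in minimizing out slack variables, are classical (Bertsekas, 1982). They appear in the complexity analyses of Lin et al. (2019) and Curtis et al. (2026), whose algorithms have no slack variables. Bounding penalty multipliers through constraint regularity is also standard (Sahin et al., 2019; Lin et al., 2019; Goyens and Grapiglia, 2026). The last of these works derives smoothness of the penalty instead of assuming it, as we do. Our bound on the initial phase adapts Łojasiewicz's trajectory-length argument (see Absil et al., 2005). Our part is to show that these tools apply directly to CLEAR, whose slack variables are not minimized out. The proof of our main theorem invokes no result from these works.

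## 3 CLEAR Preliminary

**1) The Scalarized Problem.** Let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ collect the objectives. In unlearning $m=4$, and two of the objectives are KL divergences. Fix tolerances $\delta\in\mathbb R^m$ and preferences $\lambda_i>0$ with $\sum_i\lambda_i=1$. Writing $x=(\theta,\sigma)$, the WC problem is

$$
\min_x\ \sigma\quad\text{s.t.}\quad g(x):=\big(f(\theta)-\delta,\ \lambda\odot f(\theta)-\sigma\mathbf 1\big)\le0, \tag{1}
$$

where $\odot$ is the coordinatewise product.

**2) The Algorithm.** Let $u=(\mu,\nu)$ be the slack variables, and let $z=(x,u)$ range over $\mathcal D=\mathbb R^{n+1}\times\mathbb R_+^{2m}$. The original theorem takes its two penalty coefficients $s,r$ to be equal, and we call their value $\rho$. Define

$$
h(z):=g(x)+u,\qquad \Phi(z):=\sigma+\frac\rho2\|h(z)\|^2 .
$$

From a fixed $z_0\in\mathcal D$ with $\sigma_0\ge0$, CLEAR iterates

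$$
z_{t+1}=\Pi_{\mathcal D}\big(z_t-\eta\nabla\Phi(z_t)\big)=:z_t-\eta d_t. \tag{2}
$$

## 4 Theoretical Analysis

### 4.1 Preliminaries

Norms are Euclidean unless marked otherwise. Minima and positive parts $v^+$ of vectors are taken coordinatewise.

**Assumption 1.**

- (i) Each $f_i$ is $M$-Lipschitz and has an $L$-Lipschitz gradient.
- (ii) At every $\theta$, at least one $f_i(\theta)$ is nonnegative.
- (iii) There is a constant $c_0>0$ such that, at every iterate, the violation $v=(f(\theta_t)-\delta)^+$ satisfies $\|\sum_i v_i\nabla f_i(\theta_t)\|\ge c_0\|v\|$.

The original proof uses all three conditions. Condition (i) is part of its Assumption 1. Condition (ii) is automatic for a KL objective, whereas its Step $\mathfrak B.4$ needs every $f_i\ge0$. Condition (iii) follows from the linear independence constraint qualification (LICQ) as used in its Step $\mathfrak B.3$. There, a constant $c_0$ bounds from below the least singular value of the gradients with $f_i(\theta_t)\ge\delta_i$.

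We drop the original hypothesis that $\nabla\Phi$ is Lipschitz on all of $\mathcal D$. Appendix A.3 shows that it forces affine objectives, and that for a feasible problem it already implies (iii).

### 4.2 KKT-based Optimality Metric

Let $e$ be the unit vector in the $\sigma$ direction, and let $\nabla g$ have the constraint gradients as its columns. For $a,b\in\mathbb R^m$, put $|(a,b)|_*^2:=\|a\|_\infty^2+\|b\|_\infty^2$, so that $|\cdot|_*\le\|\cdot\|$. The metric of the CLEAR paper, at multipliers $y=(\alpha,\beta)$, is

$$
\mathcal E(x,y)=\|e+\nabla g(x)y\|^2+|g(x)^+|_*^2+|(-y)^+|_*^2+|y\odot g(x)|_*^2 .
$$

The four terms measure stationarity, primal feasibility, dual feasibility and complementary slackness.

The original theorem leaves the multipliers to be chosen in its proof. We take whichever of $\rho g(x_t)^+$ and $0$ gives the smaller error:

$$
\mathcal E_t:=\min\big\{\mathcal E(x_t,\rho g(x_t)^+),\ \mathcal E(x_t,0)\big\}.
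$$

### 4.3 Theoretical Results

**Theorem 1 (Convergence of CLEAR).** *Under Assumption 1, there are $c,C>0$, depending only on $m,M,L,c_0,\sigma_0$ and $\|h(z_0)\|$, such that for all $T\ge1$, $\rho\ge1$ and $0<\eta\le c/\rho$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathcal E_t\le C\Big(\frac1{\eta T}+\frac1{\rho^2}\Big).
$$

*In particular, for every $\lambda$ and every initialization, $s=r=\rho=\Theta(T^{1/4})$ and $\eta=\Theta(T^{-1/2})$ give the rate $\mathcal O(T^{-1/2})$.*

The proof is in Appendix A.1. We add two remarks.

• The last sentence is Theorem 2 of the CLEAR paper. It follows from the general bound because $\eta\rho\to0$ under that schedule.

• Taking $\rho=T^{1/3}$ and $\eta=c/\rho$ gives $\mathcal O(T^{-2/3})$. An unsquared residual of $\varepsilon$ then takes $\mathcal O(\varepsilon^{-3})$ iterations. Up to logarithms, this order is known for other penalty methods (Lin et al., 2019; Goyens and Grapiglia, 2026).

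The next result is not needed for Theorem 1. It describes the multipliers $\rho h(z_t)$ of the original proof, and shows why they had to be changed.

**Proposition 2 (The original multipliers).** *Let Assumption 1 hold, with $\rho=\Theta(T^{1/4})$ and $\eta=\Theta(T^{-1/2})$. Put $\widetilde{\mathcal E}_t:=\mathcal E(x_t,\rho h(z_t))$.*

*(a) If every $f_i\ge0$, then $\frac1T\sum_{t=k}^{T-1}\widetilde{\mathcal E}_t=\mathcal O(T^{-1/2})$ for some $k=\mathcal O(T^{1/2})$. If also $h(z_0)=0$, one may take $k=0$.*

*(b) If $\sum_i(\lambda_if_i(\theta_0)+\nu_{0,i}-\sigma_0)\ne0$, then $\frac1T\sum_{t=0}^{T-1}\widetilde{\mathcal E}_t=\Omega(T^{-1/4})$.*

The proof is in Appendix A.2.

## 5 Conclusion

The convergence of CLEAR follows from a descent inequality, an identity for the slack update, and a length bound on the initial phase. Using the classical penalty multiplier removes the case analysis. Allowing the zero multiplier as a fallback gives the claimed rate from every start.

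## Limitations

Like the original analysis, ours uses exact gradients and assumes constraint regularity uniformly along the run. We do not verify these conditions for language models. The conclusion concerns approximate KKT points and does not imply Pareto optimality.

## References

P.-A. Absil, Robert Mahony, and Ben Andrews. 2005. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547.

Anonymous. n.d. CLEAR: Multi-objective LLM unlearning with provable performance guarantees. ACL submission.

Dimitri P. Bertsekas. 1982. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press.

Frank E. Curtis, Lingjun Guo, and Daniel P. Robinson. 2026. A stochastic quadratic penalty method for constrained optimization. *arXiv preprint arXiv:2612.33247*.

Florentin Goyens and Geovani N. Grapiglia. 2026. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. *arXiv preprint arXiv:2601.02134*.

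Alan J. Hoffman. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265.

Qihang Lin, Runchao Ma, and Yangyang Xu. 2019. Inexact proximal-point penalty methods for constrained non-convex optimization. *arXiv preprint arXiv:1908.11518*.

Mehmet Fatih Sahin, Armin Eftekhari, Ahmet Alacaoglu, Fabian Latorre, and Volkan Cevher. 2019. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. *Advances in Neural Information Processing Systems*, 32.

Zhiyao Zhang, Myeung Suk Oh, Zhen Qin, Jiaxiang Li, Xin Zhang, and Jia Liu. 2026. A tale of two problems: Multi-task bilevel learning meets equality constrained multi-objective optimization. *arXiv preprint arXiv:2605.09094*.

## Appendix

## A Additional Theoretical Details

Write $h_t=h(z_t)$ and $\Phi_t=\Phi(z_t)$. The notation $A\lesssim B$ means $A\le CB$, for a constant $C$ with the dependence allowed in Theorem 1. By Assumption 1(i), both $h$ and its Jacobian $h'$ are $K$-Lipschitz for some $K=K(m,M,L)\ge1$. In particular, $\|\nabla g\|\le K$. Set

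$$
H:=\sqrt{4(\sigma_0+1)+2\|h_0\|^2},\qquad c:=\frac1{K(H+K)}\le1 .
$$

### A.1 Proof of Theorem 1

*Proof.* We establish descent, bound $\mathcal E_t$ in terms of $d_t$, and then sum.

**Step $\mathfrak A$ (Descent).** On $\mathcal D$, choosing $i$ with $f_i(\theta)\ge0$ shows that one coordinate of $h$, namely $\lambda_if_i+\nu_i-\sigma$, is at least $-\sigma$. Hence $\sigma\ge-\|h\|$. Since $\rho\ge1$,

$$
\Phi\ge\frac\rho2\|h\|^2-\|h\|\ge\frac\rho4\|h\|^2-1 .
$$

Thus $\Phi\ge-1$, and $\Phi_t\le\Phi_0$ implies $\|h_t\|\le H$.

Put $w=-\eta d_t$ and $\Delta=h_{t+1}-h_t$. Projection onto a convex set gives $\langle\nabla\Phi(z_t),d_t\rangle\ge\|d_t\|^2$. Expanding the square in $\Phi$,

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&=\langle\nabla\Phi(z_t),w\rangle+\rho\langle h_t,\Delta-h'(z_t)w\rangle+\frac\rho2\|\Delta\|^2\\
&\le-\eta\|d_t\|^2+\frac{\rho\eta^2}2K(\|h_t\|+K)\|d_t\|^2 .
\end{aligned}
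$$

As $\eta\rho\le c$, induction on $t$ yields

$$
\|h_t\|\le H,\qquad \Phi_t-\Phi_{t+1}\ge\frac\eta2\|d_t\|^2. \tag{3}
$$

**Step $\mathfrak B$ (KKT error).** Fix $t$ and drop it from the notation. By (2), the two blocks of $d$ are

$$
d_x=e+\nabla g\,(\rho h),\qquad d_u=\frac{u-(u-\eta\rho h)^+}{\eta}=\min\{\rho h,\ u/\eta\}.
$$

Let $p=\rho g^+$. Since $h-g=u$, we have the identity

$$
\boxed{\ \rho h-p=\min\{\rho h,\ \rho u\}.\ }
$$

Now $0\le\rho u\le u/\eta$, and for real $a$ the function $|\min\{a,b\}|$ is nondecreasing in $b\ge0$. Comparing the identity with $d_u$, and then using the formula for $d_x$, gives

$$
\|\rho h-p\|\le\|d\|,\qquad \|e+\nabla g\,p\|\le(1+K)\|d\|. \tag{4}
$$

Write $p=(\alpha,\beta)\ge0$. By (4), the vector

$$
\nabla g\,p=\Big(\sum_i(\alpha_i+\lambda_i\beta_i)\nabla f_i,\ -\|\beta\|_1\Big)
$$

has norm $N\lesssim1+\|d\|$. Its last coordinate gives $\|\beta\|_1\le N$. Its first block and Assumption 1(iii) then give $c_0\|\alpha\|\le(1+M)N$. Together with (4), this shows

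$$
\|p\|+\rho\|h\|\lesssim1+\|d\|. \tag{5}
$$

Because $p\ge0$, $g^+=p/\rho$ and $p\odot g=p\odot p/\rho$,

$$
\mathcal E(x,p)\le(1+K)^2\|d\|^2+\frac{\|p\|^2+\|p\|^4}{\rho^2}.
$$

Because $g\le h$, we also have $\mathcal E(x,0)\le1+H^2$. Use the first bound with (5) when $\|d\|\le1$, and the second otherwise:

$$
\mathcal E_t\lesssim\min\{1,\|d_t\|^2\}+\rho^{-2}. \tag{6}
$$

**Step $\mathfrak C$ (Summation).** Let $k$ be the first $t<T$ with $\|d_t\|\le4$, or $k=T$ if there is none. For $t<k$ we have $|\sigma_t-\sigma_{t+1}|\le\eta\|d_t\|\le\frac\eta4\|d_t\|^2$. So (3) and (5) give

$$
\begin{aligned}
0<\frac\eta4\|d_t\|^2&\le\frac\rho2\big(\|h_t\|^2-\|h_{t+1}\|^2\big)\\
&\le\rho\|h_t\|\big(\|h_t\|-\|h_{t+1}\|\big)\lesssim\|d_t\|\big(\|h_t\|-\|h_{t+1}\|\big).
\end{aligned}
$$

Dividing by $\|d_t\|$ and summing, we get $\sum_{t<k}\eta\|d_t\|\lesssim1$. Therefore

$$
k\lesssim1/\eta,\qquad \sigma_t\lesssim1\quad\text{for }t\le k. \tag{7}
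$$

If $k<T$, then $\rho\|h_k\|\lesssim1$ by (5), so $\Phi_k\lesssim1$. Telescoping (3) from $k$, with $\Phi\ge-1$, gives

$$
\sum_{t=k}^{T-1}\|d_t\|^2\lesssim1/\eta, \tag{8}
$$

which is trivially true if $k=T$. By (6), (7) and (8),

$$
\sum_{t=0}^{T-1}\mathcal E_t\lesssim k+\sum_{t=k}^{T-1}\|d_t\|^2+\frac T{\rho^2}\lesssim\frac1\eta+\frac T{\rho^2}.\qquad\square
$$

### A.2 Proof of Proposition 2

*Proof.* Take $T$ large enough for Appendix A.1 to apply. Constants may now also depend on $\delta$ and $z_0$.

(a) We have $\sigma_t\lesssim1$ throughout, by (7) up to time $k$ and by $\sigma_t\le\Phi_t\le\Phi_k$ afterwards. Each coordinate of $g(x_t)$ is at most $H$, and is at least $-\delta_i$ or $-\sigma_t$. Hence $\|g(x_t)\|\lesssim1$.

For $y=\rho h$, the stationarity residual is $d_x$. Since $p\ge0$, (4) and (5) give

$$
\|(-y)^+\|\le\|d\|,\qquad \|g^+\|\lesssim\rho^{-1}+\|d\|,
$$

$$
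\|y\odot g\|\le\|p\|\|g^+\|+\|d\|\|g\|\lesssim\|g^+\|+\|d\|.
$$

Thus $\widetilde{\mathcal E}_t\lesssim\|d_t\|^2+\rho^{-2}$, and the claim follows from (7) and (8). If $h_0=0$, then $\|d_0\|=1$, so $k=0$.

(b) Let $\ell_t=\sum_i(\lambda_if_i(\theta_t)+\nu_{t,i}-\sigma_t)$. Since $\|d_t\|\le\|\nabla\Phi(z_t)\|\le1+K\rho H$, we have $|\ell_{t+1}-\ell_t|\lesssim\eta\rho=\Theta(T^{-1/4})$. So $|\ell_t|\ge|\ell_0|/2>0$ during the first $\Omega(T^{1/4})$ iterations. In each of them, the $\sigma$ coordinate of the stationarity residual gives

$$
\widetilde{\mathcal E}_t\ge(1-\rho\ell_t)^2=\Omega(T^{1/2}).
$$

Summing and dividing by $T$ proves the claim. $\square$

### A.3 Comparison of the Assumptions

Suppose, as the CLEAR paper does, that $\nabla\Phi$ is $\gamma$-Lipschitz on $\mathcal D$. The difference

$$
\nabla_\theta\Phi(\theta,\sigma,\mu,\nu)-\nabla_\theta\Phi(\theta',\sigma,\mu,\nu)
$$

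is affine in $\mu_i$, with slope $\rho(\nabla f_i(\theta)-\nabla f_i(\theta'))$. Its norm is at most $\gamma\|\theta-\theta'\|$ for all $\mu_i\ge0$. The slope therefore vanishes, and every $f_i$ is affine.

Suppose also that (1) is feasible. Hoffman (1952) shows that a feasible affine system $f\le\delta$ has a constant $\kappa>0$ such that every $\theta$ lies within $\kappa\|v\|$ of a solution $\bar\theta$, where $v=(f(\theta)-\delta)^+$. Then

$$
\|v\|^2\le\sum_iv_i\big(f_i(\theta)-f_i(\bar\theta)\big)\le\kappa\|v\|\,\Big\|\sum_iv_i\nabla f_i\Big\|.
$$

So Assumption 1(iii) follows from the original hypotheses even if LICQ is imposed only at feasible points.

Assumption 1 also admits nonlinear objectives. For example, it holds for $f_i(\theta)=\sqrt{1+\theta_i^2}$ and $\delta_i=2$, where $\theta_i$ is the $i$-th coordinate of $\theta$, with $c_0=\sqrt3/2$.
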